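# Fixed-Horizon Temporal Difference Methods Converge with Neural Networks under a Sharp Separation of Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-horizon Q-learning, in which the value function for horizon $h$ bootstraps from the one for horizon $h-1$. Its known guarantee for general function approximation assumes that learning stops once a step makes less than a fixed amount of progress. We remove this assumption. Let $\tau^h_t$ be the sum of the first $t$ step sizes of horizon $h$, with $\tau^0_t=t$. If $\log\tau^h_t/\log\tau^{h-1}_t\to0$ for each $h$, then bounded weights converge almost surely to a single point, at which every horizon is stationary for its own regression problem. This holds off-policy, along one Markov trajectory, for networks of any width and depth. It covers ReLU networks on finite state spaces and analytic networks on continuous ones. The limit $0$ cannot be replaced by any positive constant. We also show that separate weights alone do not ensure convergence: with $H\ge3$ horizons and a common step size $t^{b-1}$, the values can oscillate forever whenever $1/(2H-2)<b<1/2$. An arbitrarily weak decay toward random weights restores convergence for common step sizes.

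## 1 Temporal Difference Learning with a Fixed Horizon

Temporal difference (TD) methods train a prediction toward a target built from a later prediction (Sutton 1988). When both predictions come from one function approximator and the data are off-policy, this feedback can make the weights diverge (Baird 1995; Sutton and Barto 2018).

De Asis et al. (2020) remove the feedback by learning a separate value function for each horizon. Horizon 1 solves a regression problem with a fixed target. If it settles, then the target of horizon 2 settles, and one expects convergence to pass up the chain for any function approximator.

In this paper, we examine when that expectation is correct. A regression whose target converges need not itself converge. A nonlinear loss can have a continuum of stationary points, and a vanishing error in the target can move the weights along it forever. We show that this happens with standard step sizes. We then give one schedule, independent of the MDP and of the network, that prevents it. All horizons still learn at every step from the same transition, without target networks or stopping rules.

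## 2 MDPs and Convergence of TD Methods

Consider a Markov decision process (MDP) with finitely many actions, bounded rewards, and discount $\gamma\in[0,1]$. Write $X_t=(S_t,A_t)\in\mathcal X$ for the state-action pair. The Bellman optimality operator is
$$(\mathcal Tq)(x)=\mathbb E\big[R_{t+1}+\gamma\max_a q(S_{t+1},a)\mid X_t=x\big].$$

**Assumption 1.** The behaviour policy is fixed. The chain $(X_t)$ is uniformly ergodic, or finite and irreducible. Its stationary law is $\mu$.

De Asis et al. (2020) give two convergence theorems. Their linear theorem, modelled on Melo and Ribeiro (2007), assumes an inequality between the errors of consecutive horizons. Their general theorem assumes that every step taken lowers the expected loss by a fixed constant, and that learning otherwise stops. It therefore does not describe the stochastic iteration run indefinitely.

Later guarantees restrict the approximator. Schmitt, Shawe-Taylor, and van Hasselt (2022) prove convergence for chains of linear predictors. Sirignano and Spiliopoulos (2019) treat finite-horizon Q-learning in the limit of infinite width. Xu and Gu (2020) analyse discounted Q-learning with overparameterized networks.

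More is known for a single fixed loss. For smooth losses with a Łojasiewicz inequality, bounded stochastic gradient iterates converge under suitable step sizes (Tadić 2009; Dereich and Kassing 2021). For nonsmooth definable losses, their cluster points are stationary (Davis et al. 2020; Bolte and Pauwels 2021). Lai and Song (2025) prove convergence of bounded deterministic subgradient sequences with steps of order $1/t$, and Chzhen and Schechtman (2026) obtain rates for subgradient descent. Our descent lemma uses the idea, found in these last two papers, of following the iterates through their projections onto strata.

Fixed-horizon learning has a different loss at each horizon, and these losses move. The two-timescale theory of Borkar (1997) handles coupled updates, but it assumes globally attracting equilibria, which neural networks generally lack.

## 3 Fixed-horizon Q-learning

### The Update

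Horizon $h\in\{1,\dots,H\}$ has its own approximator $Q^h(w;x)$, and $Q^0=0$. Its weights lie in a nonempty closed convex semialgebraic set $W_h$, such as a box, a ball, or the whole space. Fixed-horizon Q-learning (FHQ-learning) computes
$$\hat G^h_t=R_{t+1}+\gamma\max_aQ^{h-1}(w^{h-1}_t;S_{t+1},a),$$
$$w^h_{t+1}=\Pi_{W_h}\Big(w^h_t+\alpha^h_t\big[(\hat G^h_t-Q^h(w^h_t;X_t))\,g^h(w^h_t;X_t)-\lambda(w^h_t-\bar w^h)\big]\Big).\tag{1}$$
Here $\Pi$ is Euclidean projection and $g^h$ is a measurable gradient of $Q^h$, specified below. The last term is an optional weight decay toward an *anchor* $\bar w^h$, with $\lambda\ge0$. The original algorithm has $\lambda=0$ and no projection. Initial weights and anchors are deterministic unless stated otherwise.

**Assumption 2.** Each sequence $(\alpha^h_t)_t$ is deterministic, positive and nonincreasing, and $\tau^h_t:=\sum_{i<t}\alpha^h_i\to\infty$. We set $\tau^0_t=t$.

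### Function Approximators

*Definable* means globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. A *stratification* is a finite partition into definable $C^1$ submanifolds, called strata, in which the frontier of each stratum is a union of strata of lower dimension. We write $P_w$ for the orthogonal projection onto the tangent space of the stratum through $w$, and $\nabla f(w)$ for the gradient along that stratum.

**Definition 1.** Let $f$ be Lipschitz and definable on a compact set $K$. A *gradient field* of $f$ is a set-valued map $D$ on $K$ with nonempty convex values and compact definable graph, with the following property. For some stratification of $K$, the function $f$ is $C^1$ on each stratum, and $P_wv=\nabla f(w)$ for all $v\in D(w)$.

**Assumption 3.** For each $h$, one of the following holds on every set $K=W_h\cap[-n,n]^{d}$, where $d$ is the number of weights.

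* **(a) Piecewise analytic case.** $\mathcal X$ is finite. Each $Q^h(\cdot;x)$ is Lipschitz and definable on $K$, and $g^h(w;x)\in D^h(w;x)$, where $D^h(\cdot;x)$ restricts to a gradient field of $Q^h(\cdot;x)$ on $K$.
* **(b) Analytic case.** $\mathcal X$ is arbitrary. The functions $Q^h(\cdot;x)$ extend holomorphically to a common complex neighbourhood of $K$, with a common bound and measurably in $x$. Here $g^h$ is the ordinary gradient and $D^h=\{g^h\}$.

Bolte and Pauwels (2021, Sections 4–6) show that backpropagation through locally Lipschitz definable operations selects from a gradient field. Only bounded arguments matter here, so (a) covers networks built from affine layers, ReLU, max-pooling, tanh and softmax. Case (b) covers bounded linear features, and networks with analytic activations on a compact set of inputs.

For a target $y:\mathcal X\to\mathbb R$, the loss of horizon $h$ is
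$$J(w)=\tfrac12\int\big(Q^h(w;x)-y(x)\big)^2\,d\mu(x)+\tfrac\lambda2|w-\bar w^h|^2 .$$
Writing $N_{W_h}$ for the normal cone, we call $w$ *stationary for $y$* if
$$0\in\int\big(Q^h(w;x)-y(x)\big)D^h(w;x)\,d\mu(x)+\lambda(w-\bar w^h)+N_{W_h}(w).\tag{2}$$
We say that FHQ-learning *converges up to horizon $h$* if, for each $j\le h$, the weights $w^j_t$ tend to a limit $w^j_\infty$ that is stationary for $\mathcal TQ^{j-1}(w^{j-1}_\infty)$.

## 4 Convergence of Fixed-horizon Q-learning

Assumptions 1–3 hold throughout this section. Full proofs are in Appendix A.

### Linear Function Approximation

In the linear case each regression has a unique solution, and no inequality between horizons is needed. This is a routine consequence of the triangular structure, and we record it for comparison.

**Proposition 1.** *Let $Q^h(w;x)=w\cdot\phi(x)$, with $\phi$ bounded and $A=\int\phi\phi^\top d\mu$ positive definite. Suppose that $\lambda=0$, that there is no projection, and that $\sum_t(\alpha^h_t)^2<\infty$. Then, almost surely, for every $h$,*
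$$w^h_t\to w^h_\infty=A^{-1}\int\phi\,\mathcal TQ^{h-1}(w^{h-1}_\infty)\,d\mu .$$

### General Function Approximation

Our main result allows degenerate and non-isolated stationary points. It assumes nothing about what the networks can represent.

**Theorem 1.** *Suppose that*
$$\lim_{t\to\infty}\frac{\log\tau^h_t}{\log\tau^{h-1}_t}=0\qquad(h=1,\dots,H).\tag{3}$$
*Then, almost surely, the following holds for every $h$. If the weights of horizons $1,\dots,h$ are bounded, then FHQ-learning converges up to horizon $h$, and*
$$|w^h_t-w^h_\infty|=O\big((\tau^h_t)^{-p}\big)$$
*for some $p>0$ that may depend on the sample path. In particular, if the sets $W_h$ are compact, all horizons converge almost surely.*

The proof shows that each horizon converges polynomially in its own time $\tau^h$, provided its target error is below a sufficiently high power of $1/\tau^h$. Under (3), any polynomial rate at horizon $h-1$ meets this requirement at horizon $h$.

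For any $c>0$, the schedule
$$\alpha^h_t=\frac{c\,\exp\big((\log(t+3))^{1/(h+1)}\big)}{t+3}$$
is decreasing and has $\log\tau^h_t\sim(\log t)^{1/(h+1)}$. It therefore satisfies (3) for every $H$.

With $\lambda=0$, suppose that for each target every stationary point has residual at most $\delta$ in $L^2(\mu)$. This is a landscape version of the $\delta$-strongness of De Asis et al. (2020). Theorem 1 then gives their conclusion, $\|Q^h(w^h_\infty)-\mathcal TQ^{h-1}(w^{h-1}_\infty)\|_\mu\le\delta$, without their stopping assumption.

Once the networks are fixed, less separation is enough.

**Corollary 1.** *Let $\mathcal X$ be finite and the sets $W_h$ compact. There are $\rho,p>0$, depending only on the approximators $(Q^h,D^h,W_h)$, such that Theorem 1 holds with this $p$ when (3) is weakened to*
$$\limsup_{t\to\infty}\frac{\log\tau^h_t}{\log\tau^{h-1}_t}\le\rho\qquad(h=1,\dots,H).\tag{4}$$

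For example, take $\alpha^h_t=(t+1)^{b_h-1}$ with $b_0=1$ and $0<b_h\le\rho b_{h-1}$. The error of horizon $h$ is then $O(t^{-pb_h})$ almost surely.

### Common Step Sizes

A random anchor can take the place of separation. Decay toward the initial weights has been used to preserve plasticity (Kumar, Marklund, and Van Roy 2023). Here it acts as a generic linear perturbation of the loss, in the spirit of Drusvyatskiy, Ioffe, and Lewis (2016).

**Theorem 2.** *Let $\lambda>0$ and $\sum_t(\alpha^h_t)^2<\infty$. Let the anchors have Lebesgue densities and be independent of each other and of the data. Let each $w^h_0$ be deterministic or equal to $\Pi_{W_h}\bar w^h$. Then, almost surely, FHQ-learning converges up to every horizon $h$ for which the weights of horizons $1,\dots,h$ are bounded.*

## 5 Counterexamples

The next result shows that $\rho$ in Corollary 1 cannot be chosen independently of the networks. It also shows that Theorem 2 fails for $\lambda=0$.

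**Theorem 3.** *In each case below there are a finite ergodic MDP with one action and $\gamma=1$, and $C^2$ semialgebraic approximators on $W_h=[-1,1]^2$, with the following property. For $\lambda=0$ and some $x$, the value $Q^H(w^H_t;x)$ almost surely fails to converge.*

*(a) Any $\rho>0$ is given, $H=3$, all rewards are zero, and the step sizes are suitable square-summable sequences satisfying Assumption 2 and (4).*

*(b) Any $H\ge3$ and any $b$ with $\frac1{2H-2}<b<\frac12$ are given, and $\alpha^h_t=(t+1)^{b-1}$ for all $h$.*

The proof is in Appendix B. Both examples use a weight $u$ with outputs $u$ and $\sqrt{4-u^2}$ at two equally visited states. When the targets there are $y$ and $c>0$, the loss is $-yu-c\sqrt{4-u^2}$ up to constants. The weight therefore responds to the ratio $y/c$, even when both targets vanish. In (a) this ratio oscillates because two horizons run on different clocks. In (b) a chain of such units amplifies reward noise by almost $t^{b}$ per horizon.

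## 6 Discussion and Future Work

We proved that FHQ-learning converges to a single point with neural networks of any size, under one explicit schedule. The separation condition is sharp in the sense that no positive constant can replace the $0$ in (3). We do not claim that every individual schedule violating (3) fails.

The limits are stationary points and need not be global minimizers. For nonlinear approximators, boundedness is either assumed or enforced by projection. We have not treated shared weights, behaviour policies that depend on the weights, or nonsmooth networks on continuous state spaces.

The case of a common step size $c/t$ with $\lambda=0$ is also not settled here. Our amplifier turns slow oscillations of vanishing size into visible ones, which suggests a connection with the non-oscillation of gradient trajectories (Ding 2026).

## Appendix A: Full Proofs of Convergence

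### Preliminaries

We use three standard facts.

**(F1)** Definable sets are closed under first-order definitions. Finitely many definable sets and functions admit a compatible stratification. Definable sets of dimension zero are finite. If all fibres of a definable map have dimension $k$, the dimension of its domain exceeds that of its image by $k$ (van den Dries and Miller 1996).

**(F2)** For a definable function $\varphi(a,s)$ there is a finite set of exponents with the following property. For each $a$, either $\varphi(a,s)=0$ for all small $s>0$, or $\varphi(a,s)\sim c(a)s^r$ as $s\downarrow0$, with $c(a)\neq0$ and $r$ in that set (Miller 1994).

**(F3)** Let $f$ be definable and $C^1$ on a bounded definable submanifold, and let $v\in\mathbb R$. There are $s_0>0$ and a $C^1$ function $\psi$ on $(0,s_0)$, with $\psi'>0$ and $\psi(0+)=0$, such that $\psi'(|f-v|)\,|\nabla f|\ge1$ wherever $0<|f-v|<s_0$ (Kurdyka 1998; Bolte et al. 2007).

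Let $f$ be Lipschitz and definable on a compact set $K\subset\mathbb R^d$. A *thickened field* of $f$ is a family of sets $G(z,r)\subset\mathbb R^d$, for $z\in K$ and $r\in[0,1]$, which increases with $r$, has compact definable graph, and for which $G(\cdot,0)$ is a gradient field of $f$. Fix a stratification as in Definition 1. Let $K_j$ be the union of the strata of dimension at most $j$. It is compact, and we set $K_{-1}=\emptyset$.

Fix $B>0$ and let $\mathbb B$ be the closed unit ball. A $B$-Lipschitz curve $z$ in $K$ is an *$\varepsilon$-solution* on an interval if
$$z(s)-z(s+\ell)\in\ell\,G(z(s),\ell)+\varepsilon\mathbb B\tag{5}$$
whenever $0<\ell\le1$ and $[s,s+\ell]$ lies in the interval.

### Approximate Solutions

**Lemma 1.** *There are $\theta\in(\frac12,1)$, $N\ge2$, $c>0$ and a finite set $\mathcal V\subset\mathbb R$ with the following properties.*

*(i) The function $m(w)=c\operatorname{dist}(f(w),\mathcal V)^\theta$ satisfies $m\le\min(1,|\nabla f|)$ on $K$.*

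*(ii) For all small $\delta>0$, all $j$, and all $w\in K_j$ with $\operatorname{dist}(w,K_{j-1})\ge\delta$,*
$$|P_wv-\nabla f(w)|\le\delta$$
*whenever $z\in K$, $|z-w|\le\delta^N$ and $v\in G(z,\delta^N)$. Moreover,*
$$|(I-P_w)(w'-w)|+|f(w')-f(w)-\nabla f(w)\cdot(w'-w)|\le\delta|w'-w|$$
*whenever $w'\in K_j$ and $|w'-w|\le\delta^N$.*

*If $(f,G)$ ranges over a definable family with a common stratification, one pair $(\theta,N)$ serves the whole family.*

*Proof.* (i) Put $\varphi(v,s)=\min\big(1,\inf\{|\nabla f(w)|:|f(w)-v|=s\}\big)$. Applying (F3) on each stratum shows that $1/\varphi(v,\cdot)$ is integrable at $0$. By (F2), $\varphi(v,s)\sim c(v)s^r$, where $r<1$ belongs to a fixed finite set. Choose $\theta\in(\frac12,1)$ above all these exponents. Then each $v$ has a neighbourhood such that $|\nabla f|\ge|f-v|^\theta$ wherever $f$ lies in it. Cover $f(K)$ by finitely many of these neighbourhoods, let $\mathcal V$ be the set of their centres, and take $c$ small.

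(ii) Let $r(\delta)$ be the supremum of those $r<\delta$ for which both inequalities hold with $r$ in place of $\delta^N$. We claim that $r(\delta)>0$.

Otherwise there are violations with $r\to0$ and a fixed $j$. Pass to a subsequence on which $w\to w_*\in K_j\setminus K_{j-1}$. Near $w_*$ the set $K_j$ is a single $C^1$ manifold on which $f$ is $C^1$, so the second inequality eventually holds. Every cluster point of the vectors $v$ lies in $G(w_*,0)$ and so projects to $\nabla f(w_*)$. Hence the first inequality also eventually holds, a contradiction.

The function $r$ is definable, so (F2) gives $r(\delta)>\delta^N$ for some $N$ and all small $\delta$. For a family, include its parameter in both uses of (F2). ∎

**Lemma 2.** *Let $\kappa=(N+2)^{-d-1}$. There is $C$ such that, for all small $\varepsilon$, every $\varepsilon$-solution on $I=[s_0,s_1]$ and every $\eta\in[0,1]$ satisfy*
$$E(I):=f(z(s_1))-f(z(s_0))+\eta|z(s_1)-z(s_0)|+\eta\int_Im(z(s))\,ds-\eta^2|I|\le C\varepsilon^\kappa(1+|I|).$$

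*Proof.* The quantity $E$ is subadditive under subdivision of $I$. Set $\delta_0=\varepsilon^\kappa$ and $\delta_{j+1}=\delta_j^{N+2}$, so that $\delta_{d+1}=\varepsilon$. We prove by downward induction on $j$ that
$$\operatorname{dist}(z(s),K_{j-1})\ge2\delta_j\ \text{ for all }s\in I\quad\Longrightarrow\quad E(I)\le C_j(\delta_0|I|+\delta_{j+1}).\tag{6}$$
For $j=d+1$ the hypothesis never holds. The case $j=0$ gives the lemma.

Assume (6) for $j+1$, and let $I$ satisfy the hypothesis for $j$. Cut $I$ into at most $1+|I|\delta_j^{-N-1}$ pieces of length at most $\delta_j^{N+1}$. In each piece, let $s$ and $s'$ be the first and last times at which $\operatorname{dist}(z,K_j)\le2\delta_{j+1}$. The induction hypothesis applies to the parts before $s$ and after $s'$, when these have positive length. It applies to the whole piece if there are no such times.

It remains to bound $E([s,s'])$. Put $\ell=s'-s$, and choose $w,w'\in K_j$ within $2\delta_{j+1}$ of $z(s)$ and $z(s')$ respectively. For small $\varepsilon$ we have $\operatorname{dist}(w,K_{j-1})\ge\delta_j$. Also, $w'$ and all of $z([s,s'])$ lie within $\delta_j^N$ of $w$.

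Write $g=\nabla f(w)$, which is bounded, and $e=\delta_j\ell+\delta_{j+1}$. By (5) and the first inequality of Lemma 1(ii), $P_w(w'-w)=-\ell g+O(e)$. The second inequality and the Lipschitz property of $f$ then give
$$z(s')-z(s)=-\ell g+O(e),\qquad f(z(s'))-f(z(s))=-\ell|g|^2+O(e).$$
Since $m$ is $\frac12$-Hölder and $N\ge2$, we also have $m(z)\le m(w)+O(\delta_j)\le|g|+O(\delta_j)$ on $[s,s']$. Therefore
$$E([s,s'])\le-\ell(|g|-\eta)^2+O(e)\le O(e).$$
Summing over the pieces and using $\delta_{j+1}\delta_j^{-N-1}=\delta_j\le\delta_0$ proves (6). ∎

**Proposition 2.** *Suppose that $z$ is an $\varepsilon(T)$-solution on $[T,\infty)$ for all large $T$, with $\varepsilon(T)\to0$.*

*(i) Every cluster point $z_*$ of $z$ satisfies $0\in G(z_*,0)$.*

*(ii) Put $q=1/(2\theta-1)>1$, $L=(q+1)/\kappa$ and $p=(q-1)/2$. If $\varepsilon(T)=O(T^{-L})$, then $z$ has a limit $z_\infty$, and $|z(T)-z_\infty|=O(T^{-p})$.*

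*Proof.* (i) Let $F=f\circ z$, with Lipschitz constant $\Lambda$. Take $v\notin\mathcal V$, and take $\ell>0$ so small that $m\ge m_0>0$ wherever $|f-v|\le2\Lambda\ell$.

For large $s$, the inequality $F(s)\le v$ implies $F(s+\ell)\le v$. This is clear if $F(s)\le v-\Lambda\ell$. Otherwise Lemma 2 with $\eta=m_0/2$ gives $F(s+\ell)\le F(s)-\ell m_0^2/4+o(1)$. Hence $\liminf F<v$ implies $\limsup F\le v+\Lambda\ell$, and so $F$ converges. The same decrease shows that its limit lies in $\mathcal V$.

Lemma 2 now gives $\limsup_s|z(s+\ell)-z(s)|\le\eta\ell$ for all $\eta,\ell\in(0,1]$, so these increments tend to zero. By (5) and closedness of the graph, $0\in G(z_*,\ell)$. Let $\ell\to0$.

(ii) Normalize $\lim F=0$, so that $m(z(s))=c|F(s)|^\theta$ for large $s$. On subintervals of $[T,2T]$, the error term in Lemma 2 is at most $C_1T^{-q}$. Taking $\eta=0$ and summing over dyadic intervals gives $F(T)\ge-CT^{-q}$.

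For the upper bound, suppose that $F(2T)\ge2C_1T^{-q}$. The case $\eta=0$ gives $F\ge F(2T)/2$ on $[T,2T]$. Thus $m\ge m_0:=c(F(2T)/2)^\theta$ there, and the choice $\eta=m_0/2$ gives $Tm_0^2/4\le F(T)$.

Put $Y(T)=T^q\max(F(T),0)$. Since $(q+1)/(2\theta)=q$, in all cases
$$Y(2T)\le C\max\big(1,Y(T)^{1/(2\theta)}\big).$$
As $2\theta>1$, the function $Y$ is bounded. Hence $|F(T)|=O(T^{-q})$.

Finally, Lemma 2 with $\eta=T^{-(q+1)/2}$ bounds the diameter of $z([T,2T])$ by $CT^{-q}/\eta+\eta T=O(T^{-p})$. Sum over dyadic intervals. ∎

### The Stochastic Iterates

Fix $h$ and drop it from the notation. Let $K$ and $K'$ be the intersections of $W_h$ and $W_{h-1}$ with cubes of integer radius. There are countably many such pairs, so we may discard a null set for each. For $h=1$, all references to horizon $h-1$ are omitted.

Write $y(w';x)=\mathcal TQ^{h-1}(w')(x)$. This function is bounded and Lipschitz in $w'\in K'$, uniformly in $x$. With $g_t=g(w_t;X_t)$, define the bounded martingale differences
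$$\xi_t=\big(\hat G_t-y(w^{h-1}_t;X_t)\big)\,g_t\,\mathbf 1\{w^{h-1}_t\in K',\ w_t\in K\}.$$
In case (a), let $\Phi$ consist of the indicators of points of $\mathcal X$. In case (b), let it consist of the coordinates of $x\mapsto(Q(w;x)-y(w';x))g(w;x)$, for $(w',w)\in K'\times K$. Put
$$n_t=\sup\bigg\{\Big|\sum_{i=k}^{k'-1}\alpha_i\xi_i\Big|+\Big|\sum_{i=k}^{k'-1}\alpha_i\big(\varphi(X_i)-\mu\varphi\big)\Big|\ :\ \varphi\in\Phi,\ t\le k<k',\ \tau_{k'}-\tau_k\le1\bigg\}.$$

**Lemma 3.** *If $\sum\alpha_t^2<\infty$, then $n_t\to0$ almost surely. If $\alpha_t=O(t^{-7/8})$, then $n_t=O(t^{-1/4})$ almost surely.*

*Proof.* We use the Poisson equation, as in Benveniste, Métivier, and Priouret (1990). Let $\mathsf P$ be the kernel of $(X_t)$. Assumption 1 gives $\varphi-\mu\varphi=\hat\varphi-\mathsf P\hat\varphi$ with $\|\hat\varphi\|_\infty\le C\|\varphi\|_\infty$. By summation by parts and monotonicity of the step sizes, the second sum in $n_t$ equals
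$$\sum_{i=k}^{k'-1}\alpha_i\big(\hat\varphi(X_{i+1})-\mathsf P\hat\varphi(X_i)\big)+O(\alpha_t).$$
Up to $O(\alpha_t)$, both sums are thus increments of martingales with differences $O(\alpha_i)$. These martingales converge when $\sum\alpha_t^2<\infty$.

The class $\Phi$ has a sup-norm $\delta$-net of size polynomial in $1/\delta$; in case (b) this follows from Cauchy's estimates. Replacing $\varphi$ by a point of the net changes the sum by at most $2\delta$. This proves the first claim.

For the second claim, $\sum_{i\ge t}\alpha_i^2=O(t^{-3/4})$. By the maximal Azuma–Hoeffding inequality, each scalar martingale moves by more than $t^{-1/4}$ after time $t$ with probability at most $2\exp(-ct^{1/4})$. Take a union bound over a $t^{-1/4}$-net and apply the Borel–Cantelli lemma. ∎

**Lemma 4.** *Suppose that $w_t\in K$ and $w^{h-1}_t\in K'$ for all $t$, and that $w^{h-1}_t\to w^{h-1}_\infty$. Let $J$ be the loss for the target $y=y(w^{h-1}_\infty;\cdot)$. Let $z$ be the piecewise linear curve with $z(\tau_t)=w_t$. Then $J$ has a thickened field $G$ on $K$ such that $0\in G(w,0)$ implies (2), and $z$ is an $\varepsilon_t$-solution on $[\tau_t,\infty)$ with*
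$$\varepsilon_t=C\Big(\alpha_t+n_t+\sup_{i\ge t}|w^{h-1}_i-w^{h-1}_\infty|\Big).\tag{7}$$

*Proof.* Let $B$ bound the square bracket in (1). Then $z$ is $B$-Lipschitz, and
$$w_i-w_{i+1}=\alpha_i\big[(Q(w_i;X_i)-y(w^{h-1}_i;X_i))g_i+\lambda(w_i-\bar w)+\nu_i-\xi_i\big],\tag{8}$$
where $\nu_i\in N_W(w_{i+1})$ and $|\nu_i|\le B$.

Let $K(z,r)=\{w\in K:|w-z|\le Br\}$. In case (a), put
$$G_1(z,r)=\sum_x\mu(x)\big(Q(z;x)-y(x)\big)\operatorname{conv}\bigcup_{w\in K(z,r)}D(w;x).$$
In case (b), let $G_1(z,r)$ be the single point $\int(Q(z;x)-y(x))g(z;x)\,d\mu$. For a constant $B'$ chosen below, put
$$G(z,r)=G_1(z,r)+\lambda(z-\bar w)+\operatorname{conv}\bigcup_{w\in K(z,r)}\big(N_W(w)\cap B\mathbb B\big)+B'r\mathbb B .$$

In case (b), $J$ is analytic near $K$, being an integral of uniformly bounded holomorphic functions. So in both cases $J$ and $G$ are definable and the graph of $G$ is compact; for the convex hulls, use Carathéodory's theorem. Normal vectors of $W$ are orthogonal to every submanifold of $W$. The chain rule on a common stratification therefore shows that $G(\cdot,0)$ is a gradient field of $J$. Clearly $0\in G(w,0)$ implies (2).

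Now let $s\ge\tau_t$ and $0<\ell\le1$. If $[s,s+\ell]$ contains no complete step, then $\ell\le2\alpha_t$ and (5) is immediate. Otherwise, sum (8) over the complete steps it contains. Their total length is $\ell-O(\alpha_t)$, and all their iterates lie in $K(z(s),\ell)$.

In the residual and in the decay term, replace $w_i$ by $z(s)$ and $w^{h-1}_i$ by $w^{h-1}_\infty$. In case (b), also replace $g_i$ by $g(z(s);X_i)$. For a suitable $B'$, the total change is at most $B'\ell^2+O(\varepsilon_t)$.

In case (b), the residual terms now sum to $\ell G_1(z(s),\ell)+O(n_t+\alpha_t)$. In case (a), group them by the value $x$ of $X_i$. The steps in each group have total length $\mu(x)\ell+O(n_t+\alpha_t)$, and the weighted mean of their vectors $g_i$ lies in the corresponding convex hull. This gives the same conclusion.

Likewise, the weighted mean of the $\nu_i$ lies in the convex hull of normal vectors in $G$. The $\xi_i$ contribute at most $n_t$. This proves (5). ∎

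### Results

**Proof of Theorem 1.** By (3), $\tau^h_t=t^{o(1)}$. Monotonicity gives $\alpha^h_t\le\tau^h_t/t=t^{-1+o(1)}$, so $n_t=O(t^{-1/4})$ by Lemma 3.

We argue by induction on $h$. Suppose horizon $h-1$ converges at rate $O((\tau^{h-1}_t)^{-p'})$ with $p'>0$. By (7) and (3),
$$\varepsilon_t=O\big(t^{-1/4}+(\tau^{h-1}_t)^{-p'}\big)=O\big((\tau^h_t)^{-L}\big)\quad\text{for every }L.$$
For $h=1$ the second term is absent. Since $\tau^h_{t+1}/\tau^h_t\to1$, Proposition 2 gives convergence at a polynomial rate in $\tau^h_t$, and stationarity of the limit. ∎

**Proof of Corollary 1.** For finite $\mathcal X$, case (b) is contained in case (a). Take $K=W_h$. The pairs $(J,G)$ of Lemma 4 form a definable family with parameters $(\mu,y,\lambda,\bar w,B,B')$ and a common stratification. By Lemma 1, one pair $(L,p)$ works in Proposition 2 for all these parameters and all $h\le H$.

Put $2\rho=\min\{1/8,\,1/(4L),\,p/L\}$. By (4), eventually $\tau^h_t\le(\tau^{h-1}_t)^{2\rho}\le t^{2\rho}$. Hence $\alpha^h_t=O(t^{-7/8})$ and $t^{-1/4}+(\tau^{h-1}_t)^{-p}=O((\tau^h_t)^{-L})$. The preceding induction applies. ∎

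**Proof of Theorem 2.** We use induction on $h$. Condition on the data and on the anchors of the lower horizons, and suppose those horizons converge. This fixes the limiting target $y$ and leaves the law of $\bar w^h$ unchanged.

Let $J_0$ be the loss without decay. Stratify $K$ as in Lemma 4; this does not involve $\bar w^h$. Consider the definable set
$$Z=\{(w,u)\in K\times\mathbb R^d:\ \lambda P_w(u-w)=\nabla J_0(w)\}.$$
Over a stratum of dimension $j$, its fibres are affine spaces of dimension $d-j$. Thus $\dim Z\le d$. By (F1), the set of $u$ paired with infinitely many $w$ has dimension less than $d$, so it is Lebesgue null.

Applying $P_w$ to (2) shows that every stationary $w\in K$ has $(w,\bar w^h)\in Z$. Almost surely, then, every $K$ contains finitely many stationary points. By Lemmas 3 and 4 and Proposition 2(i), all cluster points of the bounded curve $z$ are stationary. Its cluster set is connected, so it is a single point. ∎

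**Proof of Proposition 1.** Suppose horizon $h-1$ converges. With $\phi_i=\phi(X_i)$, the update is $w_{i+1}=(I-\alpha_i\phi_i\phi_i^\top)w_i+O(\alpha_i)$, and eventually each matrix factor has norm at most $1$.

Split the late steps into blocks with $\sum\alpha_i\in[\ell,2\ell]$. Apply the argument of Lemma 3 to the entries of $\phi\phi^\top$. It shows that the product over a block is $I-(\sum\alpha_i)A+O(\ell^2)+o(1)$. For small fixed $\ell$, its norm is eventually at most $1-c\ell$ with $c>0$. The forcing over a block is $O(\ell)$, so the weights are bounded.

By Lemmas 3 and 4 and Proposition 2(i), every cluster point is stationary. The stationary point is unique and is given by the stated formula. ∎

## Appendix B: Full Proof of the Counterexamples

### Preliminaries

The chain starts at $-H$ and runs around the cycle $-H,-H+1,\dots,3H+1$. Between $0$ and $1$ it passes through one extra state with probability $\frac12$, which makes it aperiodic. Call one circuit a *lap*. We condition on the sequence of states.

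There is one action, so we write $V^h(s)$ for the value. At every state used below, the target of horizon $h$ is the reward plus $V^{h-1}(s+1)$. Each horizon has weights $(u,v)\in[-1,1]^2$, initially $(0,\frac12)$. Values that we do not specify are identically zero and cause no update.

Horizon $h\ge2$ is an *amplifier* if
$$V^h(-h)=u,\qquad V^h(3h-4)=\sqrt{4-u^2}.$$
Let $u_k$ be its weight just after the update at $-h$ in lap $k$. Let $c_k\in(0,1]$ and $\beta'_k$ be the target and step size of the following update at $3h-4$. Let $y_k\in[-1,1]$ and $\beta_k$ be those of the next update at $-h$.

**Lemma 5.** *Suppose that $\beta'_k-\beta_k=O(\beta_k/k)$ and $\beta_k+1/k=o(c_k)$. For large $k$,*
$$u_{k+1}=(1-A_k)u_k+\beta_ky_k,\qquad\tfrac13\beta_kc_k\le A_k\le\beta_k,\tag{9}$$
*and $A_k\le\beta_kc_k$ if $|u_k|\le\frac12$. Moreover, with $S=\sum_{i=k}^{k'-1}\beta_ic_i$:*

*(i) If $y_i\ge\zeta c_i$ on $[k,k')$ and $0<\zeta\le\frac14$, then $u_{k'}\ge\zeta-2e^{-S/3}$. The same holds with the signs of $y$ and $u$ reversed.*

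*(ii) If $|y_i|\le\zeta c_i$ on $[k,k')$, then $|u_{k'}|\le3\zeta+e^{-S/3}$.*

*Proof.* The update at $3h-4$ multiplies $u_k$ by $1+\beta'_k\big(1-c_k/\sqrt{4-u_k^2}\big)\ge1$ and then clips it to $[-1,1]$. The update at $-h$ is $u\leftarrow(1-\beta_k)u+\beta_ky_k$. Without clipping,
$$A_k=\frac{\beta_kc_k}{\sqrt{4-u_k^2}}+O(\beta_k^2+\beta_k/k)\in\big[\tfrac13\beta_kc_k,\ \beta_kc_k\big].$$
Clipping lowers the first multiplier but leaves it at least $1$. It does not occur if $|u_k|\le\frac12$. This proves (9), and (ii) follows by iteration.

For (i), it suffices to show that $(\zeta-u_{i+1})_+\le(1-\frac13\beta_ic_i)(\zeta-u_i)_+$. If $u_i>\frac12$, then $u_{i+1}\ge\frac14\ge\zeta$. If $0\le u_i\le\frac12$, use $\beta_iy_i\ge A_i\zeta$. If $u_i<0$, use $(1-A_i)u_i\ge(1-\frac13\beta_ic_i)u_i$. ∎

### Proof of Theorem 3(a)

We may assume $\rho<1$. With $\ell=\log\log t$, put
$$\sigma_1=e^\ell,\qquad\sigma_2=\exp\big(\tfrac14\rho\ell\,(3+\sin\log\ell)\big),\qquad\sigma_3=\sigma_2^\rho .$$
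Each $d\log\sigma_h/d\ell$ lies between two positive constants, and $\sigma_h''(t)/\sigma_h'(t)\sim-1/t$. For large $t_0$, the step sizes $\alpha^h_t=\sigma_h'(t+t_0)$ are therefore small, decreasing and of order $t^{-1+o(1)}$. They have $\tau^h_t\sim\sigma_h(t)$, so (4) holds.

Choose integers $m_1,m_2\ge2$ such that $p_h=1/(2m_h-2)$ satisfy $p_2<\rho$ and $\rho/2<p_1/p_2<\rho$. Let horizon 3 be an amplifier, and set
$$V^1(-1)=v,\qquad V^1(2)=\sqrt{4-v^2+v^{2m_1}},$$
$$V^2(-2)=u,\qquad V^2(6)=v,\qquad V^2(8)=\sqrt{4-v^2+v^{2m_2}}.$$

The weights $v$ see zero targets. If $\alpha\ge\alpha'$ are the two step sizes used in a lap, that lap multiplies $v$ by
$$1-(\alpha-\alpha'+\alpha\alpha')-\Theta(\alpha')\,v^{2m_h-2}.$$
The terms in parentheses are nonnegative and summable over laps. So each lap multiplies $v^{-(2m_h-2)}$ by a factor at least $1$, these factors have a finite product, and the lap adds $\Theta(\alpha')$. Hence $v^h\asymp\sigma_h^{-p_h}$.

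The weight $u$ of horizon 2 is a running average of $v^1$. While $\ell$ increases by $1$, the value $v^1$ changes by a bounded factor and $\tau^2$ grows by $\Theta(\sigma_2)$. The earlier value of $u$ is then damped by $e^{-\Theta(\sigma_2)}$, so $u\asymp\sigma_1^{-p_1}$.

The amplifier thus has $c_k\asymp\sigma_2^{-p_2}$ and
$$y_k/c_k\asymp\exp\Big(\ell\big[\tfrac14\rho p_2(3+\sin\log\ell)-p_1\big]\Big).$$
Lemma 5 applies. Over a unit interval of $\ell$, we have $S\asymp\sigma_2^{\rho-p_2}\to\infty$. On such intervals starting where $\sin\log\ell=1$, the ratio $y_k/c_k$ tends to infinity. On those starting where $\sin\log\ell=-1$, it tends to zero. Parts (i) and (ii) of Lemma 5 give $\limsup u_k\ge\frac14$ and $\liminf|u_k|=0$. Hence $V^3(-3)$ does not converge. ∎

### Proof of Theorem 3(b)

The reward on leaving state $-2$ is an independent fair sign, and all other rewards are zero. Since $(H-1)b>\frac12$, we can choose rationals $\frac12<p_2<p_1<1$ so close to $1$ that
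$$(H-2)\,bp_2\ \ge\ e_2:=\tfrac12-b+\tfrac12b(1-p_1).\tag{10}$$
Put $p_h=p_2$ for $h>2$, and $m_h=2p_h/(2p_h-1)>2$. Let horizons $2,\dots,H$ be amplifiers, and set $V^h(3h)=|v|^{m_h}$ for every $h\ge1$.

The target at state $3h$ is zero, so each lap performs $v\leftarrow v-\alpha m_hv^{2m_h-1}$. This adds $\Theta(\alpha)$ to $v^{-(2m_h-2)}$. Hence $V^h(3h)\asymp k^{-bp_h}$ in lap $k$.

Amplifier $h$ therefore has deterministic $\beta_k\asymp k^{b-1}$ and $c_k\asymp k^{-bp_{h-1}}$. Since $b<\frac12$, Lemma 5 applies. For $h=2$, the inputs $y_k$ are independent fair signs. For $h>2$, the input $y_k$ has the sign of $u^{h-1}_k$ and at least its magnitude.

Put $\omega=1-b(1-p_1)\in(0,1)$. Say that horizon $h$ has *excursions of order $e$* if there is $c>0$ with the following property. For each sign, there are infinitely many $k$ such that
$$\pm u^h_i\ge ck^{-e}\quad\text{for all }i\in[k,k+ck^\omega].$$

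*Step 1: horizon 2 is nonnegative infinitely often.* If $u_i<0$ throughout $[k,2k)$, then (9) gives
$$u_{2k}\ge Y_k-\exp\big(-\Theta(k^{1-\omega})\big),\qquad Y_k=\sum_{i=k}^{2k-1}\beta_iy_i\prod_{j=i+1}^{2k-1}\big(1-\tfrac13\beta_jc_j\big).$$
With probability at least $\frac14$, the last sign is positive and the other terms have a nonnegative sum. Then $Y_k\ge\beta_{2k-1}$, which forces $u_{2k}>0$ for large $k$. The variables $Y_{2^n}$ are independent, so almost surely $u_k\ge0$ infinitely often.

*Step 2: horizon 2 has excursions of order $e_2$.* Suppose $u_k\ge0$ with $k$ large. Let $n=\lfloor\delta k^\omega\rfloor$, where the constant $\delta>0$ is small enough that $\sum_{i=k}^{k+2n}\beta_ic_i\le\frac16$. Put $\sigma=\beta_k\sqrt n\asymp k^{-e_2}$ and $M_i=\sum_{j=k}^{i-1}\beta_jy_j$.

On $[k,k+2n]$ we have $\beta_j/\beta_k\to1$ uniformly. By Donsker's theorem, the event
$$|M_i|\le2\sigma\ \text{ on }[k,k+2n],\qquad M_i\ge\sigma\ \text{ on }[k+n,k+2n]$$
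has conditional probability bounded away from zero.

On this event, consider $\Delta_i=u_i-M_i$. It satisfies $\Delta_k\ge0$ and $\Delta_{i+1}=\Delta_i-A_iu_i$. If $\Delta_i\le\sigma$, then $u_i\le3\sigma\le\frac12$, so $\Delta_{i+1}\ge\Delta_i-3\sigma\beta_ic_i$. If $\Delta_i>\sigma$, then $u_i\le3\Delta_i$, so $\Delta_{i+1}\ge(1-3\beta_i)\Delta_i\ge0$. Hence $\Delta_i\ge-\sigma/2$ throughout, and $u_i\ge\sigma/2$ on $[k+n,k+2n]$.

Step 1 supplies infinitely many stopping times $k$ with disjoint windows. By the conditional Borel–Cantelli lemma, there are infinitely many positive excursions almost surely. Negative excursions follow by symmetry.

*Step 3: each further horizon lowers the order.* Suppose that $h\ge3$ and that horizon $h-1$ has excursions of order $e$. On a positive excursion, $y_i\ge\zeta c_i$ with $\zeta=\min(\frac14,c'k^{bp_2-e})$ for some $c'>0$. Over the first half of the excursion,
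$$S\asymp k^{\omega}k^{b-1-bp_2}=k^{b(p_1-p_2)}.$$
By Lemma 5(i), $u^h_i\ge\zeta/2$ on the second half, for large $k$. The same argument applies to negative excursions. So horizon $h$ has excursions of order $\max(e-bp_2,0)$.

By (10), horizon $H$ has excursions of order $0$. Therefore, almost surely,
$$\liminf_{t\to\infty}V^H(-H)<0<\limsup_{t\to\infty}V^H(-H).\qquad∎$$
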